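# Unbounded Universe Level Polymorphism without Limit Universes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A type that quantifies over universe levels is normally kept out of reach of its own quantifier: it is placed above a bound, in a limit universe, or in no universe at all. We show that this is unnecessary. We define a dependent type theory in which every level-polymorphic type lives at a finite level and can be instantiated at every level, including its own. Levels are expressions built from zero, successor, and maximum, kept separate from terms, and equality is β-conversion. The key rule is that if $B$ lives at level $(j\sqcup k)+n$, where $j$ does not mention $k$, then $\forall k.B$ lives at level $j+n+1$. The theory contains System F. We prove subject reduction, strong normalization, consistency, and decidability of type checking, also in the presence of dependent pairs and of naturals with large elimination. In contrast, we show that Monnier's simpler rule, which puts $\forall k.B$ in the universe of its lowest instance, is inconsistent.

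## 1 Introduction

Girard's paradox [7] forces a dependent type theory to stratify its universes, and level polymorphism [8] lets one definition serve the whole hierarchy. Once polymorphic definitions can be passed as arguments, their types need a universe too. The type of the polymorphic identity,
$$\forall k.\ \Pi A:\mathsf U\,k.\ A\to A,$$
mentions every universe, so it appears to fit in none of them.

The existing metatheory accepts this conclusion. Bezem, Coquand, Dybjer, and Escardó [2] leave such types outside the hierarchy. Agda places them in a limit universe whose level cannot be substituted for $k$. Kovács [10] models first-class levels over well-founded orders. Chan and Weirich [3] give a syntax for such levels, TTBFL, in which each quantifier has a strict upper bound and the type above lives at its bound. Normalization has since been proved for Agda-style first-class levels by Danielsson, Favier, and Kubánek [5], and for cumulative level polymorphism by Sterbac and Sterling [13]. In none of these systems can the polymorphic identity be instantiated at its own type.

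Monnier [12] proposed removing this restriction through *impredicative universe polymorphism*, which places $\forall k.B$ in the universe of its lowest instance. His motivations include modules containing polymorphic definitions, closure conversion, and subsuming System F. He left open the conditions under which the rule is inconsistent.

We show that this rule is already inconsistent with only functions, universes, and an empty type, but that its goal can be reached. Suppose that $B:\mathsf U\,\ell$ and that $k$ occurs in $\ell$ as $k+n$. In one and the same base calculus,

$$\begin{aligned}
\forall k.B&:\mathsf U\,(\ell[k\mapsto0]) &&\text{is inconsistent, whereas}\\
\forall k.B&:\mathsf U\,(\ell[k\mapsto0]+n+1) &&\text{is consistent and strongly normalizing.}
\end{aligned}$$

In more detail:

- We define **TTUL**, a cumulative type theory with unbounded level quantification and no limit universe (Section 3), and prove subject reduction (Section 4).
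- We refute the lowest-instance rule, even when its level is joined with an arbitrarily large constant (Theorem 4).
- We prove that TTUL is strongly normalizing and consistent (Theorem 15), and that type checking is decidable (Theorem 16). To our knowledge, this is the first consistency proof for a theory in which every level quantifier can be instantiated at the level of its own type.
- We extend these results to dependent pairs and naturals, derive the second rule displayed above, and embed System F (Section 8).

Unlike in TTBFL, levels here are not terms. It is the level-polymorphic functions and their types that become first class. The proofs are not mechanized.

The difficulty is that a logical relation for TTUL cannot be defined by recursion on levels, because a type in $\mathsf U\,2$ may quantify over $\mathsf U\,100$. We adapt Girard's method [7] and quantify over all possible meanings of the unknown universes. Those universes must themselves be closed under level quantification, and our rule is designed so that they need this closure only for simpler quantifiers. Freshness arguments in the style of Gabbay and Pitts [6] then let us combine a possible meaning with the actual ones.

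## 2 Motivation

In TTBFL, the identity function is typed relative to a bound $j$:
$$\mathsf{Id}_j\coloneqq\forall k<j.\ \Pi A:\mathsf U\,k.\ A\to A\quad:\quad\mathsf U\,j .$$
An element of $\mathsf{Id}_2$ can be instantiated at the type $\mathsf{Id}_1$, but not at $\mathsf{Id}_2$. Choosing $j=\omega$ only moves the problem. A library written for all levels below $\omega$ does not apply to its own polymorphic functions.

In TTUL there is a single identity type. Its body lives at level $k+1$, so the rule applies with $j=0$ and $n=1$. Omitting the annotations that record $j$ and $n$, we have
$$\mathsf{Id}\coloneqq\forall k.\ \Pi A:\mathsf U\,k.\ A\to A\ :\ \mathsf U\,2,\qquad \mathsf{id}\,[2]\ \mathsf{Id}\ \mathsf{id}:\mathsf{Id}.$$
Nested quantifiers take the outer variables into $j$:
$$\forall k.\ \Pi A:\mathsf U\,i.\ \Pi B:\mathsf U\,k.\ A\to B\to A\ :\ \mathsf U\,(i+2).$$
Quantifying over $i$ as well gives a type in $\mathsf U\,3$.

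Church encodings are no longer tied to a level. The type
$$\mathsf{Nat}\coloneqq\forall k.\ \Pi A:\mathsf U\,k.\ (A\to A)\to A\to A\ :\ \mathsf U\,2$$
supports iteration at $\mathsf{Nat}\to\mathsf{Nat}$, which defines Ackermann's function. It also supports iteration at any universe, which computes types.

The price is that a quantifier raises the *other* levels in its body: above, $i+1$ became $i+2$. Section 5 shows what goes wrong when they are left unchanged.

## 3 A minimal type theory with unbounded level quantification

Levels are generated by
$$j,\ell\Coloneqq k\mid0\mid\ell+1\mid\ell\sqcup\ell'.$$
Two levels are identified when they agree under every assignment of naturals to the variables, reading $\sqcup$ as maximum. Each level has a unique normal form
$$n_0\sqcup(k_1+n_1)\sqcup\dots\sqcup(k_p+n_p),$$
up to order, with distinct $k_i$ and with $n_0\ge n_i$. We call $n_i$ the *offset* of $k_i$, and we give absent variables offset $0$. We write $\ell\le\ell'$ for $\ell\sqcup\ell'=\ell'$, which is decidable.

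Terms and contexts are as follows, where $n$ is a numeral.
$$\begin{aligned}
a,b,A,B\Coloneqq{}&x\mid\mathsf U\,\ell\mid\Pi x:A.B\mid\lambda x:A.b\mid b\,a\mid\bot\mid\mathsf{absurd}_A\,b\\
&\mid\forall^n_jk.B\mid\Lambda^n_jk.b\mid b\,[\ell]\\
\Gamma\Coloneqq{}&\cdot\mid\Gamma,x:A\mid\Gamma,k
\end{aligned}$$
The variable $k$ is bound in $B$ and $b$, but not in $j$. The annotations $j$ and $n$ determine the universe of a quantifier and place no restriction on its instances.

Reduction is the congruent closure, including in type annotations, of
$$(\lambda x:A.b)\,a\longrightarrow b[x\mapsto a],\qquad(\Lambda^n_jk.b)\,[\ell]\longrightarrow b[k\mapsto\ell].$$
Conversion $\equiv$ is the equivalence that it generates.

Cumulativity follows Luo [11]. A *prefix* $\Delta$ is a possibly empty sequence of binders $\Pi x:A$ and $\forall^n_jk$. We write $A\preccurlyeq B$ if $A\equiv B$, or if $A\equiv\Delta.\mathsf U\,\ell$ and $B\equiv\Delta.\mathsf U\,\ell'$ for some $\Delta$ and some $\ell\le\ell'$.

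A context is well formed, written $\vdash\Gamma$, if each of its types lives in a universe in the preceding context. All free level variables of a judgement must be declared in its context. The basic rules are these.

$$\frac{\vdash\Gamma\quad x:A\in\Gamma}{\Gamma\vdash x:A}\,\text{Var}\qquad
\frac{\vdash\Gamma}{\Gamma\vdash\mathsf U\,\ell:\mathsf U\,(\ell+1)}\,\text{Univ}\qquad
\frac{\vdash\Gamma}{\Gamma\vdash\bot:\mathsf U\,0}\,\text{Mty}$$

$$\frac{\Gamma\vdash A:\mathsf U\,\ell\quad\Gamma,x:A\vdash B:\mathsf U\,\ell'}{\Gamma\vdash\Pi x:A.B:\mathsf U\,(\ell\sqcup\ell')}\,\text{Pi}\qquad
\frac{\Gamma\vdash\Pi x:A.B:\mathsf U\,\ell\quad\Gamma,x:A\vdash b:B}{\Gamma\vdash\lambda x:A.b:\Pi x:A.B}\,\text{Lam}$$

$$\frac{\Gamma\vdash b:\Pi x:A.B\quad\Gamma\vdash a:A}{\Gamma\vdash b\,a:B[x\mapsto a]}\,\text{App}\qquad
\frac{\Gamma\vdash A:\mathsf U\,\ell\quad\Gamma\vdash b:\bot}{\Gamma\vdash\mathsf{absurd}_A\,b:A}\,\text{Abs}$$

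$$\frac{\Gamma\vdash a:A\quad\Gamma\vdash B:\mathsf U\,\ell\quad A\preccurlyeq B}{\Gamma\vdash a:B}\,\text{Sub}$$

Three rules govern level quantification.

$$\frac{\Gamma,k\vdash B:\mathsf U\,((j\sqcup k)+n)}{\Gamma\vdash\forall^n_jk.B:\mathsf U\,(j+n+1)}\,\text{All}$$

$$\frac{\Gamma\vdash\forall^n_jk.B:\mathsf U\,\ell\quad\Gamma,k\vdash b:B}{\Gamma\vdash\Lambda^n_jk.b:\forall^n_jk.B}\,\text{Gen}\qquad
\frac{\Gamma\vdash b:\forall^n_jk.B}{\Gamma\vdash b\,[\ell]:B[k\mapsto\ell]}\,\text{Inst}$$

Rule Inst accepts every level. Rule All applies to every type: if $\Gamma,k\vdash B:\mathsf U\,\ell$, take $j=\ell[k\mapsto0]$ and let $n$ be the offset of $k$ in $\ell$. Then $\ell\le(j\sqcup k)+n$.

To compare formation rules on equal terms, we also use two *plain calculi*. They have no annotations on $\forall$ and $\Lambda$, and they use $\equiv$ in place of $\preccurlyeq$. From $\Gamma,k\vdash B:\mathsf U\,\ell$, they conclude respectively

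$$\begin{aligned}
\Gamma&\vdash\forall k.B:\mathsf U\,(\ell[k\mapsto0]\sqcup C) &&\text{in }\mathsf{Flat}_C,\text{ for a fixed numeral }C;\\
\Gamma&\vdash\forall k.B:\mathsf U\,(\ell[k\mapsto0]+n+1) &&\text{in }\mathsf{Shift},\text{ where }n\text{ is the offset of }k\text{ in }\ell.
\end{aligned}$$

The lowest-instance rule is $\mathsf{Flat}_0$.

## 4 Subject reduction

The syntactic metatheory follows that of cumulative type systems [11].

**Lemma 1 (Conversion and subtyping).** Reduction is confluent. Distinct type formers are not convertible, and convertible type formers have convertible components and equal levels and annotations. The relation $\preccurlyeq$ is a preorder, is stable under substitution, and satisfies:

1. $\mathsf U\,\ell\preccurlyeq\mathsf U\,\ell'$ iff $\ell\le\ell'$;
2. $\Pi x:A.B\preccurlyeq\Pi x:A'.B'$ iff $A\equiv A'$ and $B\preccurlyeq B'$;
3. $\forall^n_jk.B\preccurlyeq\forall^{n'}_{j'}k.B'$ iff $n=n'$, $j=j'$, and $B\preccurlyeq B'$.

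*Proof.* Levels do not reduce, and the two contractions are ordinary β-rules, so Takahashi's argument [15] gives confluence. Reduction preserves the outermost type former and its levels, which gives the second claim. In particular, if $\Delta.\mathsf U\,\ell\equiv\Delta'.\mathsf U\,\ell'$, then the prefixes are convertible binder by binder and $\ell=\ell'$. The properties of $\preccurlyeq$ follow from its definition. ∎

**Lemma 2 (Structural properties).** Typing is preserved by weakening, by substitution of levels and of well-typed terms, and by replacing a context entry with a convertible well-formed type. If $\Gamma\vdash a:A$, then $\vdash\Gamma$ and $\Gamma\vdash A:\mathsf U\,\ell$ for some $\ell$. Moreover, the rule for the outermost constructor of $a$ derives $\Gamma\vdash a:A'$ for some $A'\preccurlyeq A$ (*generation*).

*Proof.* By induction on derivations. The only new point is that All is stable under level substitution. A substitution avoiding $k$ changes $j$ to some $j'$. It changes the levels in the premise and conclusion to $(j'\sqcup k)+n$ and $j'+n+1$, which is another instance of All. ∎

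**Theorem 3 (Subject reduction).** If $\Gamma\vdash a:A$ and $a\longrightarrow a'$, then $\Gamma\vdash a':A$.

*Proof.* By induction on typing. Suppose Inst types $(\Lambda^n_jk.b)\,[\ell]$ with $B[k\mapsto\ell]$. Generation and Lemma 1 give $\Gamma,k\vdash b:B'$ with $B'\preccurlyeq B$. Substituting $\ell$ and applying Sub types the contractum. Term β-reduction is analogous. The congruence cases use the induction hypothesis, context replacement, and Sub. ∎

## 5 Inconsistency of the lowest-instance rule

In $\mathsf{Flat}_C$, a proposition that quantifies over predicates of *all* levels costs only a fixed constant. This is enough to run Coquand's variation [4] of Hurkens' paradox [9]. The proof terms below are Coquand's. What we add is their typing, in which each type of the paradox becomes a family indexed by a level.

**Theorem 4.** For every numeral $C$, including $0$, there is a closed term of type $\bot$ in $\mathsf{Flat}_C$.

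*Proof.* Let $e\coloneqq C\sqcup2$. We use $c,d,i,m$ as level variables, write $\neg A$ for $A\to\bot$, and omit the domains of abstractions. Define
$$\mathsf{Fam}(d)\coloneqq\forall c.\ \mathsf U\,((c+1)\sqcup d)\quad:\quad\mathsf U\,((d+1)\sqcup e).$$
For $F:\mathsf{Fam}(d)$, $G:\mathsf{Fam}(d')$, and $f:F\Rightarrow G$, we use the abbreviations
$$\begin{aligned}
F\Rightarrow G&\coloneqq\forall c.\ F[c]\to G[c]&&:\ \mathsf U\,(1\sqcup d\sqcup d'\sqcup C),\\
\mathsf{Pow}\,F&\coloneqq\Lambda c.\ \forall i.\ F[i]\to\mathsf U\,(i\sqcup c)&&:\ \mathsf{Fam}(d\sqcup C),\\
\mathsf{Pow}\,f&\coloneqq\Lambda c.\lambda p.\Lambda i.\lambda x.\ p[i]\,(f[i]\,x)&&:\ \mathsf{Pow}\,G\Rightarrow\mathsf{Pow}\,F.
\end{aligned}$$
In the second line, the body of $\forall i$ has level $(i+1)\sqcup(c+1)\sqcup d$, so the quantifier has level $(c+1)\sqcup d\sqcup C$.

Let $\mathsf T$ be $\mathsf{Pow}$ applied twice, both on families and on maps, and put
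$$V\coloneqq\Lambda c.\ \forall d.\ \Pi F:\mathsf{Fam}(d).\ (\mathsf TF\Rightarrow F)\to F[c].$$
The body of $\forall d$ has level $(d+1)\sqcup e\sqcup(c+1)$. Hence $V$, $\mathsf{Pow}\,V$, and $\mathsf TV$ all have type $\mathsf{Fam}(e)$. For $F:\mathsf{Fam}(d)$ and $f:\mathsf TF\Rightarrow F$, let
$$\iota(d,F,f)\coloneqq\Lambda c.\lambda v.\ v[d]\,F\,f\quad:\quad V\Rightarrow F.$$
Now define
$$\begin{aligned}
\mathsf{intro}&\coloneqq\Lambda c.\lambda u.\Lambda d.\lambda F.\lambda f.\ f[c]\,((\mathsf T\,\iota(d,F,f))[c]\,u)&&:\ \mathsf TV\Rightarrow V,\\
\mathsf{match}&\coloneqq\iota(e,\mathsf TV,\mathsf T\,\mathsf{intro})&&:\ V\Rightarrow\mathsf TV,\\
\delta&\coloneqq\Lambda c.\lambda x.\ \mathsf{intro}[c]\,(\mathsf{match}[c]\,x)&&:\ V\Rightarrow V.
\end{aligned}$$
For $p:(\mathsf{Pow}\,V)[m]$, the term $p^\circ\coloneqq\Lambda i.\lambda x.\ p[i]\,(\delta[i]\,x)$ has the same type. The term $\mathsf{match}[c]\,(\mathsf{intro}[c]\,u)$ is convertible to $(\mathsf T\,\mathsf{intro})[c]\,((\mathsf T\,\mathsf{match})[c]\,u)$. Unfolding $\mathsf T$ therefore gives
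$$(\mathsf{match}[c]\,(\mathsf{intro}[c]\,u))[m]\,p\ \equiv\ u[m]\,p^\circ.\tag{1}$$

Next define
$$\begin{aligned}
p_0&\coloneqq\Lambda i.\lambda x.\ \forall m.\ \Pi p:(\mathsf{Pow}\,V)[m].\ p[i]\,(\delta[i]\,x)\to\neg\,(\mathsf{match}[i]\,x)[m]\,p,\\
u_0&\coloneqq\Lambda m.\lambda p.\ \forall i.\ \Pi x:V[i].\ p[i]\,x\to\neg\,(\mathsf{match}[i]\,x)[m]\,p.
\end{aligned}$$
The bodies of the two quantifiers have levels $(m+1)\sqcup i\sqcup e$ and $(i+1)\sqcup m\sqcup e$, so the quantifiers have levels $i\sqcup e$ and $m\sqcup e$. Thus $p_0:(\mathsf{Pow}\,V)[e]$ and $u_0:(\mathsf TV)[e]$.

Put $x_0\coloneqq\mathsf{intro}[e]\,u_0$. Using (1) in $s_1$, $s_2$, $l_0$, and $l_2$, we have
$$\begin{aligned}
s_1&\coloneqq\Lambda i.\lambda x.\lambda h.\Lambda m.\lambda p.\ h[m]\,p^\circ&&:\ \forall i.\Pi x.\ p_0[i]\,x\to p_0[i]\,(\delta[i]\,x),\\
s_2&\coloneqq\Lambda m.\lambda p.\lambda h.\Lambda i.\lambda x.\ h[i]\,(\delta[i]\,x)&&:\ \forall m.\Pi p.\ u_0[m]\,p\to u_0[m]\,p^\circ,\\
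l_0&\coloneqq\Lambda m.\lambda p.\lambda h.\lambda h'.\ h'[e]\,x_0\,h\,(s_2[m]\,p\,h')&&:\ \forall m.\Pi p.\ p[e]\,x_0\to\neg\,u_0[m]\,p,\\
l_1&\coloneqq\Lambda i.\lambda x.\lambda h.\ h[e]\,p_0\,(s_1[i]\,x\,h)&&:\ u_0[e]\,p_0,\\
l_2&\coloneqq\Lambda m.\lambda p.\ l_0[m]\,p^\circ&&:\ p_0[e]\,x_0.
\end{aligned}$$
Then $l_0[e]\,p_0\,l_2\,l_1:\bot$. ∎

The proof uses only that $C$ is a closed level at which quantifiers can be instantiated. It therefore also applies with a constant $\omega$ for $C$: one cannot place $\forall k.B$ at level $\ell[k\mapsto0]\sqcup\omega$ and then admit $\omega$ as an instance.

## 6 Normalization and consistency

We would like to interpret $\forall k.B$ as the set of terms $f$ such that $f[\ell]$ belongs to the interpretation of $B[k\mapsto\ell]$ for every $\ell$. As a definition, this is circular. We construct a family of *worlds* in which a Kripke version of it holds as a theorem (Theorem 12).

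### 6.1 Towers and candidates

Fix a set of *atoms* with a *height* function $h$ into $\mathbb N$, such that there are uncountably many atoms of each height. The height of a finite nonempty set of atoms is the greatest height of a member. The letters $X,Y$ range over such sets.

An *atom map* is a height-preserving function from atoms to atoms, and a *permutation* is a bijective atom map. A map *fixes* a set if it fixes each member. We repeatedly use the following fact: given countable sets $S,S'$ and a finite set $X$, some permutation $\pi$ fixing $X$ satisfies $\pi S'\cap S\subseteq X$.

A *tower* is a sequence $s=(s_0\subseteq s_1\subseteq\cdots)$ of finite nonempty sets of atoms with $h(s_i)=h(s_0)+i$. Towers are closed under
$$(s+1)_i\coloneqq s_{i+1},\qquad(s\sqcup t)_i\coloneqq s_i\cup t_i .$$
They interpret levels. Informally, if $s$ interprets $\ell$, then $s_i$ names the universes up to $\ell+i$.

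*Realizers* have the syntax of terms, except that their levels are formal expressions
$$s\sqcup(k_1+n_1)\sqcup\dots\sqcup(k_p+n_p)$$
with $s$ a tower and the $k_i$ distinct. Successor acts on each component. Maximum joins the towers and keeps the larger offset of each variable. Substitution is defined through these two operations.

Let $\mathcal T$ be the set of realizers with no free level variables, where free term variables are allowed. Let $\mathsf{SN}\subseteq\mathcal T$ consist of the strongly normalizing ones. Reduction of realizers is confluent as in Lemma 1. Each realizer contains countably many atoms. Atom maps act on realizers and commute with substitution and reduction. Since redexes do not depend on levels, changing the levels in a term does not affect whether it is strongly normalizing.

When the bound variable is clear, we abbreviate $B[x\mapsto a]$ to $B(a)$ and $B[k\mapsto t]$ to $B(t)$.

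We use Tait's saturated sets [14]. *Spines* are
$$E\Coloneqq\square\mid E\,a\mid E\,[s]\mid\mathsf{absurd}_A\,E,$$
and a term $E\langle x\rangle$ is *neutral*. Head steps on $\mathcal T$ are
$$E\langle(\lambda x:A.b)\,a\rangle\rightsquigarrow E\langle b(a)\rangle\quad(A,a\in\mathsf{SN}),\qquad E\langle(\Lambda^n_sk.b)\,[t]\rangle\rightsquigarrow E\langle b(t)\rangle .$$
If $a\rightsquigarrow b$ and $b\in\mathsf{SN}$, then $a\in\mathsf{SN}$. Indeed, all components of $a$ are strongly normalizing, so an infinite reduction would contract the head redex and continue from a reduct of $b$.

A *candidate* is a subset of $\mathsf{SN}$ that contains every neutral term of $\mathsf{SN}$ and is closed under $\rightsquigarrow$-expansion. The least candidate $\mathsf{Ne}$ consists of the terms that reach a strongly normalizing neutral term by head steps. It is closed under all atom maps.

### 6.2 Logical relation

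At first we treat quantified types as opaque and look up their meanings in a table. A *quantifier* is a realizer $L=\forall^n_sk.B$ in $\mathcal T$. Its *rank* is $n$, its *base* is $s_n$, and its *tag* is $s_{n+1}$. The base is contained in the tag and has smaller height. Convertible quantifiers have the same rank, base, and tag. We write $\simeq$ when both sides are undefined, or both are defined and equal.

**Definition 5 (Frame).** A frame $W=(Z,H,D)$ consists of:

- a countable set $Z$ of atoms;
- for each $r\in\mathbb N$, a family $H_r$ of finite nonempty subsets of $Z$ that is closed under binary unions;
- a partial function $D$ from quantifiers with tag contained in $Z$ to candidates.

It must satisfy two conditions.

- **(F1)** If $L\equiv L'$, then $D(L)\simeq D(L')$.
- **(F2)** If $D(L)=P$ and the atom map $\theta$ fixes the tag of $L$, then $D(\theta L)=P$ and $\theta P\subseteq P$.

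The family $H_r$ will list the tags at which quantifiers of rank $r$ must receive their intended meanings.

Given a frame and $X\subseteq Z$, we define $\llbracket A\rrbracket_X\searrow P$ for $A\in\mathcal T$, in the notation of [3]. The definition is by recursion on $h(X)$, and for each $X$ it is inductive.

$$\frac{A\text{ neutral}}{\llbracket A\rrbracket_X\searrow\mathsf{Ne}}\,\text{I-Ne}\qquad
\frac{}{\llbracket\bot\rrbracket_X\searrow\mathsf{Ne}}\,\text{I-Mty}\qquad
\frac{\mathrm{tag}(L)\subseteq X\quad D(L)=P}{\llbracket L\rrbracket_X\searrow P}\,\text{I-All}$$

$$\frac{s_1\subseteq X}{\llbracket\mathsf U\,s\rrbracket_X\searrow\{A\in\mathsf{SN}\mid\exists P.\ \llbracket A\rrbracket_{s_0}\searrow P\}}\,\text{I-Univ}\qquad
\frac{A\equiv B\quad\llbracket B\rrbracket_X\searrow P}{\llbracket A\rrbracket_X\searrow P}\,\text{I-Conv}$$

$$\frac{\llbracket A\rrbracket_X\searrow P\qquad\llbracket B(a)\rrbracket_X\searrow Q_a\text{ for all }a\in P}{\llbracket\Pi x:A.B\rrbracket_X\searrow\{f\in\mathcal T\mid f\,a\in Q_a\text{ for all }a\in P\}}\,\text{I-Pi}$$

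Rule I-Univ is legitimate because $h(s_0)<h(s_1)\le h(X)$.

**Lemma 6 (Basic properties).** Suppose $\llbracket A\rrbracket_X\searrow P$.

1. *Inversion.* If $A$ is neutral or a type former, the judgement follows from the rule for that form.
2. *Functionality.* If also $\llbracket A\rrbracket_Y\searrow Q$, then $P=Q$.
3. *Cumulativity.* If $X\subseteq Y\subseteq Z$, then $\llbracket A\rrbracket_Y\searrow P$.
4. *Locality.* The relation at $X$ depends only on the restriction of $D$ to tags contained in $X$.
5. $P$ is a candidate.

*Proof.* For (1), remove the final uses of I-Conv. By confluence, the remaining rule concerns a term of the same form, with equal levels and convertible components if it is a type former. Its premises transfer to $A$ by I-Conv and (F1).

Part (2) is by induction on the first derivation and inversion of the second. The set in I-Univ does not depend on $X$. Parts (3) and (4) are direct inductions.

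Part (5) is also by induction. For I-Univ, use I-Ne and I-Conv. For I-Pi, applying $f$ to a variable shows that $f\in\mathsf{SN}$, and the closure conditions are inherited from the $Q_a$. ∎

We say that $A$ is a *type of $W$ at $X$* if $\llbracket A\rrbracket_X\searrow P$ for some $P$, and a *type of $W$* if this holds for some $X$. We then write $\llbracket A\rrbracket^W$ for $P$.

The next lemma says that a type at $X$ cannot depend on atoms outside $X$. It is important that $\theta$ need not be injective.

**Lemma 7 (Support).** If $\llbracket A\rrbracket_X\searrow P$ and the atom map $\theta$ fixes $X$, then $\llbracket\theta A\rrbracket_X\searrow P$ and $\theta P\subseteq P$.

*Proof.* By induction on $h(X)$ and then on the derivation, for all $\theta$ at once. The cases I-Ne, I-Mty, and I-Conv are immediate, and I-All is (F2). For I-Univ, the tower $\theta s$ has the same first two components as $s$, so $\mathsf U\,(\theta s)$ has the same interpretation. That set is closed under $\theta$ by the outer induction hypothesis.

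For I-Pi, use the notation of the rule. We claim that for $a\in P$ and for maps $\theta,\theta'$ fixing $X$,
$$\llbracket(\theta B)(\theta'a)\rrbracket_X\searrow Q_a.\tag{2}$$
Choose a permutation $\pi$ fixing $X$ such that $\pi a$ and $B$ share no atoms outside $X$. The induction hypothesis for the domain gives $\pi a\in P$. Some atom map fixing $X$ acts as $\theta$ on $B$ and as $\theta'\pi^{-1}$ on $\pi a$. The induction hypothesis for $B(\pi a)$ then gives (2) with $Q_{\pi a}$ in place of $Q_a$. Taking $\theta=\theta'=\mathrm{id}$ and using functionality shows that $Q_{\pi a}=Q_a$, which proves (2).

By (2), the type $\theta(\Pi x:A.B)$ has the same interpretation as $\Pi x:A.B$. Also $Q_{\theta'a}=Q_a$ for every $\theta'$ fixing $X$.

Finally, let $f$ belong to this interpretation and let $a\in P$. Choose $\pi$ fixing $X$ such that $\pi a$ and $f$ share no atoms outside $X$. Then $f\,(\pi a)\in Q_{\pi a}=Q_a$. Some map fixing $X$ acts as $\theta$ on $f$ and as $\pi^{-1}$ on $\pi a$. Since $Q_a$ is closed under that map, $(\theta f)\,a\in Q_a$. ∎

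### 6.3 Worlds

Two frames *$n$-agree* on a set $S$ of their common atoms if:

- their tables coincide, including in definedness, on tags contained in $S$; and
- for each $r<n$, their families $H_r$ contain the same subsets of $S$.

The *restriction* of a frame to $S\subseteq Z$ has atoms $S$ and keeps the table entries and members of $H_r$ that lie within $S$.

**Definition 8 (Soundness, probes, canonical meanings).** By recursion on $n$, we define three notions, in this order, for all frames $W=(Z,H,D)$.

1. $W$ is *$n$-sound* if $D(L)\simeq\mathsf{Can}_W(L)$ for every quantifier $L$ of rank $r<n$ whose tag belongs to $H_r$.
2. An *$n$-probe* of $W$ over $X\subseteq Z$ is a pair $(M,m)$ of an $n$-sound frame and a tower such that:
   - $Z^M=X\cup m_n$;
   - $M$ and $W$ $n$-agree on $X$;
   - $m_i\in H^M_r$ whenever $r<i\le n$.
3. Let $L=\forall^n_sk.B$ with $s_n\subseteq Z$. Its *canonical meaning* is defined iff $B(m)$ is a type of $M$ for every $n$-probe $(M,m)$ of $W$ over $s_n$. In that case,
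$$\mathsf{Can}_W(L)\coloneqq\{f\in\mathsf{SN}\mid f\,[m]\in\llbracket B(m)\rrbracket^M\text{ for all such }(M,m)\}.$$

The frames form a set, defined without reference to these notions, so the quantification over probes is legitimate. Outside $X$, a probe may assign arbitrary meanings to quantifiers of rank $n$ or more. The reason this suffices is visible in rule All. A quantifier of rank $r$ whose annotation mentions $k$ lives at level at least $k+r+1$. To fit at level $(j\sqcup k)+n$, it must have $r<n$.

Four facts follow directly from the definition.

- A canonical meaning is a candidate and is invariant under conversion.
- Canonical meanings are *local*: for $L$ of rank $n$, frames that $n$-agree on the base of $L$ have the same probes over it, and hence give $L$ the same canonical meaning.
- Consequently, restrictions of $n$-sound frames are $n$-sound.
- All of these notions are invariant under permutations of atoms.

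Let $S\supseteq X$ be countable. An $n$-probe $(M,m)$ over $X$ is *fresh for $S$* if
$$Z^M\cap S=X\qquad\text{and}\qquad m_{n+1}\not\subseteq S\cup Z^M.$$
It suffices to test fresh probes.

**Lemma 9 (Fresh probes).** Let $W$ be a frame and let $\forall^n_sk.B$ have base $X\subseteq Z^W$. Let $S\supseteq X$ be countable and contain the atoms of $B$. Here *probe* means $n$-probe of $W$ over $X$, and $\theta$ ranges over atom maps fixing $X$.

1. Suppose $B(m)$ is a type of $M$ for every probe fresh for $S$. Then $(\theta B)(m)$ is a type of $M$ for every probe and every $\theta$, and its interpretation does not depend on $\theta$.
2. Suppose further that $S$ contains the atoms of $f$, and that $f\,[m]\in\llbracket B(m)\rrbracket^M$ for every probe fresh for $S$. Then $(\theta f)\,[m]\in\llbracket B(m)\rrbracket^M$ for every probe and every $\theta$.

*Proof.* Let $(M,m)$ be any probe. Choose a permutation $\pi$ fixing $X$ such that $S'\coloneqq\pi^{-1}S$ meets $Z^M$ exactly in $X$. Choose a height-preserving injection $c$ from $\bigcup_im_i$ to the atoms outside $S'\cup Z^M$. Define a tower $m'$ by
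$$m'_i\coloneqq m_i\quad(i\le n),\qquad m'_i\coloneqq m_n\cup c(m_i)\quad(i>n).$$
Then $(M,m')$ is a probe fresh for $S'$.

By (F2) for $\pi$ and $\pi^{-1}$, the frames $\pi W$ and $W$ $n$-agree on $X$. Hence $(\pi M,\pi m')$ is a probe of $W$, and it is fresh for $S$. Apply the hypotheses to it and transport back along $\pi^{-1}$. We find that $(\pi^{-1}B)(m')$ is a type of $M$ at $Z^M$, with some interpretation $P$. In case (2), we also find that $(\pi^{-1}f)\,[m']\in P$.

Let $\eta$ be an atom map that is the identity on $Z^M$, is $\theta\pi$ on $S'$, and is $c^{-1}$ on the image of $c$. These prescriptions overlap only on $X$, where they agree. We have
$$\eta m'=m,\qquad\eta(\pi^{-1}B)=\theta B,\qquad\eta(\pi^{-1}f)=\theta f,$$
the last in case (2). By Lemma 7 in $M$, the type $(\theta B)(m)$ has interpretation $P$, and in case (2) we get $(\theta f)\,[m]\in P$. The set $P$ was obtained independently of $\theta$. ∎

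**Corollary 10 (Completion).** Let $(Z,H,D)$ be a frame and $\mathcal K$ a set of tags. There is a frame $W=(Z,H,D')$ such that, for every $L$ with tag contained in $Z$,
$$D'(L)\simeq\begin{cases}D(L)&\text{if }\mathrm{tag}(L)\in\mathcal K,\\ \mathsf{Can}_W(L)&\text{otherwise.}\end{cases}$$

*Proof.* Define $D'$ by recursion on the height of the tag, computing canonical meanings in the frame formed by the entries of smaller height. By locality, these are also the canonical meanings in $W$, since the base of $L$ is lower than its tag.

Conditions (F1) and (F2) concern one tag at a time. They hold for the old entries by assumption. For the new entries, (F1) is invariance under conversion. Condition (F2) is Lemma 9, because a map that fixes the tag also fixes the base. ∎

A *world* is a frame that is $n$-sound for every $n$. For worlds, we write $W\sqsubseteq W'$ if $Z^W\subseteq Z^{W'}$ and the two $n$-agree on $Z^W$ for every $n$. By locality, passing to $W'$ preserves types and their interpretations.

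A tower $s$ is *proper* in $W$ if $s_i\in H_r$ whenever $r<i$. Proper towers are closed under successor and maximum, and they remain proper in larger worlds.

Every tower $o$ is proper in some world. Take $Z=\bigcup_io_i$ and $H_r=\{o_i\mid i>r\}$, and complete the empty table with $\mathcal K=\varnothing$.

The central step is that a fresh probe, although only $n$-sound, can be made part of a world.

**Lemma 11 (Amalgamation).** Let $W$ be a world and let $(M,m)$ be an $n$-probe of $W$ over $X$ that is fresh for $Z^W$. There is a world $W^*\sqsupseteq W$ that $n$-agrees with $M$ on $Z^M$ and in which $m$ is proper.

*Proof.* Put $Z^*=Z^W\cup\bigcup_im_i$, which contains $Z^M$. Let $H^*_r$ be generated under binary unions by

- the members of $H^W_r$,
- the sets $m_i$ with $i>r$, and
- if $r<n$, the members of $H^M_r$.

We claim that every $Y\in H^*_r$ satisfies the following.

- **(a)** If $Y\subseteq Z^W$, then $Y\in H^W_r$.
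- **(b)** If $Y\subseteq Z^M$, then $Y\in H^M_r$ when $r<n$, and $Y\in H^W_r$ when $r\ge n$.

The target families are closed under unions, so it suffices to check generators. By freshness, a set $m_i$ with $i>n$ is contained in neither $Z^W$ nor $Z^M$. A set $m_i$ with $r<i\le n$ belongs to $H^M_r$, and then $r<n$. So for $r\ge n$, only generators from $H^W_r$ are relevant. For $r<n$, a generator from one frame that is contained in the atoms of the other lies within $Z^W\cap Z^M=X$, where the two families agree. This proves the claim.

The tables $D^W$ and $D^M$ coincide on tags within $X$, so $(Z^*,H^*,D^W\cup D^M)$ is a frame. Complete it by Corollary 10, keeping the tags contained in $Z^W$ and the tags contained in $Z^M$. Call the result $W^*$. By (a), it $r$-agrees with $W$ on $Z^W$ for every $r$. By (b), it $n$-agrees with $M$ on $Z^M$. The tower $m$ is proper by construction.

To see that $W^*$ is a world, let $L$ have rank $r$ and tag $Y\in H^*_r$.

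- If $Y\subseteq Z^W$, then $Y\in H^W_r$ by (a). Since $W$ is a world, locality gives $D^*(L)\simeq\mathsf{Can}_W(L)\simeq\mathsf{Can}_{W^*}(L)$.
- If $Y\subseteq Z^M$ and $Y\not\subseteq Z^W$, then (b) forces $r<n$ and $Y\in H^M_r$. Since $M$ is $n$-sound, locality gives $D^*(L)\simeq\mathsf{Can}_M(L)\simeq\mathsf{Can}_{W^*}(L)$.
- Otherwise, $D^*(L)\simeq\mathsf{Can}_{W^*}(L)$ by completion. ∎

**Theorem 12 (Interpretation of quantifiers).** Let $s$ be proper in the world $W$ and let $L=\forall^n_sk.B$. Let $(W',t)$ range over worlds $W'\sqsupseteq W$ and towers $t$ proper in $W'$.

1. $L$ is a type of $W$ iff $B(t)$ is a type of $W'$ at $s_n\cup t_n$ for all $(W',t)$.
2. In that case, $L$ is a type at $s_{n+1}$, and
$$\llbracket L\rrbracket^W=\{f\in\mathsf{SN}\mid f\,[t]\in\llbracket B(t)\rrbracket^{W'}\text{ for all }(W',t)\}.$$

*Proof.* By inversion, $L$ is a type iff $D(L)$ is defined. It is then a type at its tag, with interpretation $D(L)$. Since $s$ is proper, $s_{n+1}\in H_n$, and so $D(L)\simeq\mathsf{Can}_W(L)$.

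Given $(W',t)$, the restriction of $W'$ to $s_n\cup t_n$, paired with $t$, is an $n$-probe of $W$ over $s_n$. By locality, this gives the forward implication of (1) and the inclusion $\subseteq$ of (2).

For the converses, let $S$ consist of $Z^W$, the atoms of $B$, and in case (2) the atoms of $f$. Let $(M,m)$ be an $n$-probe over $s_n$ that is fresh for $S$. Lemma 11 provides a pair $(W^*,m)$ to which the hypothesis applies. Thus $B(m)$ is a type of $W^*$ at $s_n\cup m_n=Z^M$, and in case (2) its interpretation contains $f\,[m]$. By locality, the same holds in $M$. Lemma 9 with $\theta=\mathrm{id}$ extends this to all probes. ∎

### 6.4 Fundamental theorem

Fix a tower $o$, and from now on consider only worlds in which it is proper. We read terms as realizers by replacing the constant $n_0$ in the normal form of each level with $o+n_0$. This reading preserves successor and maximum, and it sends $0$ to $o$ and $k$ to $o\sqcup k$. It commutes with level substitution, because every translated level absorbs $o$.

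A *substitution in $W$* sends level variables to proper towers and term variables into $\mathcal T$. We write $a\sigma$ for the result of reading $a$ as a realizer and applying $\sigma$. Each $\ell\sigma$ is a proper tower. Hence $(\mathsf U\,\ell)\sigma$ is a type, and its elements are the strongly normalizing types at $(\ell\sigma)_0$.

**Lemma 13 (Subtyping).** Let $\sigma$ be a substitution in $W$. If $A\preccurlyeq B$, and $A\sigma$ and $B\sigma$ are types of $W$, then $\llbracket A\sigma\rrbracket^W\subseteq\llbracket B\sigma\rrbracket^W$.

*Proof.* If $A\equiv B$, use I-Conv and functionality. Otherwise, by confluence, we may replace $A$ and $B$ with reducts $\Delta.\mathsf U\,\ell$ and $\Delta.\mathsf U\,\ell'$, where $\ell\le\ell'$. Proceed by induction on $\Delta$, for all $W$ and $\sigma$. The empty prefix is cumulativity, since $(\ell\sigma)_0\subseteq(\ell'\sigma)_0$. For a $\Pi$ binder, use inversion and apply the induction hypothesis to each argument. For a $\forall$ binder, use Theorem 12 and apply it to each $(W',t)$. ∎

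A substitution $\sigma$ in $W$ *satisfies* $\Gamma$ if, for each $x:A$ in $\Gamma$, the realizer $A\sigma$ is a type of $W$ and $x\sigma\in\llbracket A\sigma\rrbracket^W$. Satisfaction persists in larger worlds.

**Theorem 14 (Fundamental theorem).** If $\Gamma\vdash a:A$ and $\sigma$ satisfies $\Gamma$ in $W$, then $A\sigma$ is a type of $W$ and $a\sigma\in\llbracket A\sigma\rrbracket^W$.

*Proof.* By induction on the derivation, for all $W$ and $\sigma$.

- *Var, Mty.* Immediate.
- *Univ.* With $s=\ell\sigma$, the normal term $\mathsf U\,s$ is a type at $s_1=(s+1)_0$.
- *Pi.* Apply the first induction hypothesis, and the second with $\sigma$ extended by each element of $\llbracket A\sigma\rrbracket^W$. Cumulativity and I-Pi give a type at $(\ell\sigma)_0\cup(\ell'\sigma)_0$. Extending $\sigma$ by a variable shows that the codomain is strongly normalizing.
- *Lam.* By the first premise, the function type is a type and $A\sigma\in\mathsf{SN}$. For $a\in\llbracket A\sigma\rrbracket^W$, we have $(\lambda x:A.b)\sigma\;a\rightsquigarrow b(\sigma,x\mapsto a)$. Conclude by the second induction hypothesis and closure under expansion.
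- *App.* By inversion of I-Pi.
- *Abs.* We have $b\sigma\in\mathsf{Ne}$ and $A\sigma\in\mathsf{SN}$. So $(\mathsf{absurd}_A\,b)\sigma\in\mathsf{Ne}$, which is contained in every candidate.
- *Sub.* By Lemma 13.
- *All.* Let $s=j\sigma$. For $W'\sqsupseteq W$ and $t$ proper in $W'$, the substitution $(\sigma,k\mapsto t)$ satisfies $\Gamma,k$. It sends $(j\sqcup k)+n$ to $(s\sqcup t)+n$. By the induction hypothesis, $B(\sigma,k\mapsto t)$ is a strongly normalizing type of $W'$ at $s_n\cup t_n$. By Theorem 12, the quantifier is a type at $s_{n+1}=((j+n+1)\sigma)_0$. Taking $t=o$ shows that it is strongly normalizing.
- *Gen.* The quantifier is a type by the first premise. For each $(W',t)$, we have $(\Lambda^n_jk.b)\sigma\,[t]\rightsquigarrow b(\sigma,k\mapsto t)$, and this reduct belongs to the interpretation of the body by the second induction hypothesis. Taking $t=o$ shows that the abstraction is strongly normalizing. Conclude by closure under expansion and Theorem 12.
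- *Inst.* Apply Theorem 12 with $W'=W$ and $t=\ell\sigma$. ∎

**Theorem 15 (Strong normalization and consistency).** In TTUL, every term that is well typed in some context is strongly normalizing, and there is no closed term of type $\bot$.

*Proof.* Suppose $\Gamma\vdash a:A$, and take a world in which $o$ is proper. Let $\sigma$ send each level variable to $o$ and each term variable to itself. Candidates contain all variables, so induction on $\Gamma$ with Theorem 14 shows that $\sigma$ satisfies $\Gamma$. Hence $a\sigma\in\mathsf{SN}$, and $a$ differs from $a\sigma$ only in its levels.

If $\cdot\vdash a:\bot$, then $a\sigma\in\mathsf{Ne}$. So the closed term $a\sigma$ reduces to a neutral term, which has a free variable. This is impossible. ∎

## 7 Type checking

**Theorem 16 (Decidability).** Context well-formedness and typing in TTUL are decidable.

*Proof.* By Theorems 3 and 15, well-formed types have computable, well-formed normal forms. Two normal types are related by $\preccurlyeq$ iff they are identical, or they are $\Delta.\mathsf U\,\ell$ and $\Delta.\mathsf U\,\ell'$ with $\ell\le\ell'$. So $\preccurlyeq$ is decidable on well-formed types.

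For a well-formed normal type $N$, compute a level as follows:
$$\begin{aligned}
\mathrm{lev}(\bot)&=0,&\mathrm{lev}(\Pi x:A.B)&=\mathrm{lev}(A)\sqcup\mathrm{lev}(B),\\
\mathrm{lev}(\mathsf U\,\ell)&=\ell+1,&\mathrm{lev}(\forall^n_jk.B)&=j+n+1.
\end{aligned}$$
For neutral $N$, follow the spine from the declared type of the head variable, normalizing and instantiating at each step, until $\mathsf U\,\ell$ remains. Put $\mathrm{lev}(N)=\ell$. By generation, $N:\mathsf U\,\ell'$ iff $\mathrm{lev}(N)\le\ell'$. By the description of $\preccurlyeq$ above, $N\preccurlyeq N'$ implies $\mathrm{lev}(N)\le\mathrm{lev}(N')$.

By recursion on a term in a well-formed context, we now either compute a least type or report that there is no type. For every constructor except $\Lambda$, infer least types for the subterms, normalize them, test the premises of the constructor's rule up to $\preccurlyeq$, and return its conclusion. In rule Lam, well-formedness of the function type follows from Lemma 2 and Pi. Generation and Lemma 1 show that the tests are necessary and that the result is least.

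For $\Lambda^n_jk.b$, let $N$ be the normal form of the least type of $b$. Return $\forall^n_jk.N$ if $\mathrm{lev}(N)\le(j\sqcup k)+n$, and fail otherwise. A returned type is correct by All and Gen. Conversely, suppose Gen assigns the type $\forall^n_jk.B$, and let $N'$ be the normal form of $B$. Then $N\preccurlyeq N'$, so
$$\mathrm{lev}(N)\le\mathrm{lev}(N')\le(j\sqcup k)+n.$$
The test therefore succeeds, and the result is least by Lemma 1.

Contexts are checked from left to right. To decide $\Gamma\vdash a:A$, check $\Gamma$, check that $A$ is a type, and compare $A$ with the least type of $a$. ∎

## 8 Extensions

### 8.1 Dependent pairs and naturals

We can add strong dependent pairs $\Sigma x:A.B$, formed as in rule Pi, with pairs annotated by their types and with projections $\mathsf{fst}$ and $\mathsf{snd}$. We can also add $\mathbb N:\mathsf U\,0$ with $\mathsf{zero}$, $\mathsf{succ}$, and a dependent recursor, annotated by a motive in any universe. Reduction gains the usual computation rules. Prefixes are unchanged.

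**Theorem 17.** Subject reduction, strong normalization, consistency, and decidability of type checking hold for this extension. Every closed term of type $\mathbb N$ reduces to a numeral.

*Proof.* The new reductions are left-linear and do not overlap. The annotations make the new typing rules syntax directed. Sections 4 and 7 therefore extend by the usual cases, with $\mathrm{lev}$ treating $\Sigma$ like $\Pi$ and $\mathbb N$ like $\bot$.

Add projections and the recursor to spines. Add their contractions to $\rightsquigarrow$, requiring discarded subterms to be strongly normalizing. Interpret $\mathbb N$, at every $X$, as the least candidate that contains $\mathsf{zero}$ and is closed under $\mathsf{succ}$. Under the premises of I-Pi, interpret $\Sigma x:A.B$ as
$$\{p\mid\mathsf{fst}\,p\in P\text{ and }\mathsf{snd}\,p\in Q_{\mathsf{fst}\,p}\}.$$
This is a candidate, because convertible elements of $P$ determine the same $Q$. The rest of Lemma 6 is unchanged.

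In Lemma 7, the interpretation of $\mathbb N$ is closed under all atom maps, by induction on its generation. The case of $\Sigma$ follows from (2), the equality $Q_{\theta a}=Q_a$, and the closure of $P$ and $Q_a$ under $\theta$. Section 6.3 relies on the other type formers only through Lemmas 6 and 7 and invariance under permutations, so it applies unchanged.

In Theorem 14, formation of $\Sigma$ is like Pi, pairs follow by closure under expansion, and projections and the constructors of $\mathbb N$ are immediate. For the recursor, use induction on the membership of its argument in $\llbracket\mathbb N\rrbracket$. A neutral argument gives a strongly normalizing neutral term. The other three cases each take a head step to a term that belongs to the interpretation of the motive by the hypotheses, using I-Conv when the argument itself steps.

Finally, the same induction shows that a closed member of $\llbracket\mathbb N\rrbracket$ reduces to a numeral. ∎

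### 8.2 Removing the annotations

Consistency does not depend on having annotations in the source language.

**Theorem 18.** The plain calculus $\mathsf{Shift}$ is strongly normalizing and consistent.

*Proof.* The level $\ell[k\mapsto0]+n+1$ is a function of $\ell$, and it commutes with substitutions that avoid $k$. As for functional pure type systems [1], $\mathsf{Shift}$ therefore has substitution, subject reduction, and uniqueness of types up to conversion. Each well-formed type has a unique level, and by confluence, convertible well-formed types have the same level.

Given a well-typed term $a$, obtain $a^\sharp$ as follows. At each subterm $\forall k.B$, and at each subterm $\Lambda k.b$ with $b:B$, let $\ell$ be the level of $B$. Insert the annotations $j=\ell[k\mapsto0]$ and $n$, the offset of $k$ in $\ell$.

By uniqueness of levels, this operation commutes with well-typed substitutions and is unaffected by conversion of the context. By subject reduction, it sends each reduction step to a reduction step. By confluence, it preserves conversion between well-formed types.

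Induction on derivations now turns $\Gamma\vdash a:A$ into $\Gamma^\sharp\vdash a^\sharp:A^\sharp$ in TTUL. The formation of $\forall$ becomes Sub followed by All, because $\ell\le(j\sqcup k)+n$. Apply Theorem 15. ∎

### 8.3 System F

The encoding of System F that motivated Monnier [12] survives the change of rule.

**Proposition 19.** System F translates into $\mathsf{Shift}$, and hence into TTUL. The translation preserves typing and sends each β-step to at least one step.

*Proof.* Translate the declaration of a type variable $\alpha$ as $k_\alpha,\ \alpha:\mathsf U\,k_\alpha$, and put
$$|\alpha|=\alpha,\qquad|A\to B|=|A|\to|B|,\qquad|\forall\alpha.A|=\forall k_\alpha.\ \Pi\alpha:\mathsf U\,k_\alpha.\ |A|.$$
Each $|A|$ is well formed, at a unique level $\ell_A$. Translate terms homomorphically, except that
$$|\Lambda\alpha.b|=\Lambda k_\alpha.\ \lambda\alpha:\mathsf U\,k_\alpha.\ |b|,\qquad|b\,B|=|b|\,[\ell_B]\,|B|.$$
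Substituting $B$ for $\alpha$ corresponds to substituting $\ell_B$ for $k_\alpha$ and $|B|$ for $\alpha$. For types this is immediate. For the levels $\ell_A$ it follows by substitution and uniqueness, and for terms it then follows by induction. Preservation of typing and of reduction follows. ∎

This strength has a cost: rule All is incompatible with an impredicative sort $\mathsf{Prop}:\mathsf U\,0$. Put $T\alpha=(\alpha\to\mathsf{Prop})\to\mathsf{Prop}$ and $V=\forall k.\Pi\alpha:\mathsf U\,k.\ (T\alpha\to\alpha)\to\alpha$. Elements of $V$ can be instantiated at $TV$, so Coquand's paradox [4] applies directly. Our rule is thus an option for hierarchies like Agda's, but not for those of Rocq or Lean.

## 9 Conclusion and future work

Level-polymorphic types need neither bounds nor limit universes. They can live in the hierarchy over which they quantify, in a theory that is strongly normalizing, is consistent, and has decidable type checking. Placing them at their lowest instance is inconsistent, while placing them $n+1$ levels higher, where $n$ is the offset of the bound variable, is safe.

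We have not determined the least safe increment. In particular, neither proof applies to the rule $\forall k.B:\mathsf U\,(\ell[k\mapsto0]+1)$. The paradox needs the other level variables to stay where they are, and the model needs them to rise by more than the rank.

We also make no claim about η-conversion, primitive identity types, univalence, or classical axioms. Finally, it remains open whether the unbounded quantifier can be combined with levels that are terms, as in TTBFL. Our construction relies on each quantifier having a numeral as its rank, which computed levels would not supply.
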